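# The exact moment condition for adaptive warped kernel estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The risk bound of a warped kernel estimator with fixed bandwidth involves only the second moment of the response. The oracle inequality of Chagny (2015) for a bandwidth selected in the dyadic collection assumes more than four moments. We determine how much integrability adaptation needs. The setting is regression with known design distribution, noise that may depend on the design, and a kernel of exact finite order, with the bias measured on the whole line. The condition $\mathbb E[Y^2\ln(e+|Y|)]<\infty$ is sufficient, for a data-driven bandwidth built from medians of means. If the logarithm is replaced by any function of smaller order, every sequence of estimators violates the oracle inequality at some fixed distribution. When only $\mathbb E[Y^2]$ is known, adaptation to Nikol'skii smoothness $\beta$ costs exactly a factor $(\ln n)^{2\beta/(2\beta+1)}$, although the risk is integrated. For the Gaussian kernel, the best uniform constant in the oracle inequality is then of order $(\ln n)^{4/5}$. It is of order $n^{4/9}$ if the second moment is finite but unknown.

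**Keywords:** Adaptive estimator. Bandwidth selection. Heavy tails. Lower bound. Median of means. Warped kernel.

**AMS Subject Classification 2020:** 62G08; 62G05; 62C20.

## 1. Introduction

Suppose that we observe $n$ independent copies of a real pair $(X,Y)$, where $X$ has density $f_X$, and that we wish to estimate

$$s(x)=\frac{f_X(x)}{\phi(x)}\,\mathbb E[\theta(Y)\mid X=x]. \tag{1}$$

Here $\theta$ is a given function and $\phi$ is the derivative of a warping function $\Phi$. Chagny (2015) introduced this form to treat regression and censoring problems together. Following Yang (1981) and Stute (1984), she applies a kernel $K$ to the pairs $(\Phi(X_i),\theta(Y_i))$. For known $\Phi$, she selects the bandwidth by the method of Goldenshluger and Lepski (2011) and obtains an inequality of the type

$$\text{risk}\ \le\ c_1\min_h\Big\{\text{squared bias}+\frac{\mathbb E[\theta^2(Y)]\,\|K\|_2^2}{nh}\Big\}+\frac{c_2}{n}. \tag{2}$$

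Her second appendix extends (2) from four examples to the general model (1), in which the noise may depend on $X$.

The quantity in braces bounds the risk at bandwidth $h$ as soon as $\theta(Y)$ has a second moment. However, her Assumption (H5) asks for a moment of order greater than four when the bandwidths are dyadic. We ask how much of this difference is due to the selection rule, and how much is unavoidable.

Later work extended the warping device to multivariate designs (Chagny et al. 2019) and circular responses (Nguyen et al. 2023). For the numerator of the Nadaraya–Watson estimator, which is (1) with $\phi=1$, Comte and Marie (2021) assume six moments for the Goldenshluger–Lepski rule, and exponential moments for penalized comparison to overfitting. In the literature on heavy tails, Kuchibhotla and Patra (2022) assume a bounded conditional variance, and Baraud and Maillard (2025) work with an $\ell_1$ loss. Mourtada et al. (2021) show that a bounded conditional second moment is necessary in linear regression when the design is arbitrary. Caron Parte et al. (2026, Corollary 3.3) allow conditionally Gaussian errors with a variance function in $L^p$, $p>1$, and their adaptive bound then loses a power of $n$. To our knowledge, the weakest moment condition for (2) has not been identified.

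We answer the question for regression with a known design, dyadic bandwidths and kernels of exact finite order. The bias is measured on the whole line (see Remark 1). There are three conclusions.

First, the original rule with its deterministic penalty can fail under any moment assumption of order less than four (Proposition 6). A different rule, selecting among the same estimators, satisfies (2) as soon as $\mathbb E[Y^2\ln(e+|Y|)]<\infty$ (Corollary 1).

Second, the logarithm cannot be weakened, whatever the estimator. This remains true if $s$ is bounded and the law of $(X,|Y|)$ is known (Theorem 3).

Third, below this threshold we find the exact order of the best constant in (2) and of the cost of adapting to smoothness (Theorems 4 and 5).

The obstruction comes from variance concentrated on a short interval. The integrated risk then behaves like the risk for a single coefficient, and the logarithmic cost of pointwise adaptation found by Lepski (1990) appears. Tsybakov (2000) exhibited a cost of adaptation for an integrated risk in certain inverse problems. Here the observations are direct and the design is uniform.

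Several of our tools are borrowed. The two-point inequality is a version of that of Brown and Low (1996), and the use of a rare outlier to hide a mean goes back to Bahadur and Savage (1956). Medians of means were used for estimator selection by Lerasle and Oliveira (2011), with a logarithmic loss. The uniform deviation argument for medians is due to Lugosi and Mendelson (2019).

Section 2 fixes the framework. Section 3 defines the selection rule and bounds its risk. Section 4 gives the lower bounds, and Section 5 specializes to the Gaussian kernel. All proofs are in Section 6.

## 2. Estimation method

**2.1. Warped kernel estimators.** The variable $X$ takes values in an open interval $\mathcal X$. Throughout, $\Phi$ is known and absolutely continuous on $\mathcal X$, with derivative $\phi>0$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and scalar product of $L^2(\mathbb R)$, and $\|t\|_\phi^2=\int_{\mathcal X}t^2\phi$. Set

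$$U=\Phi(X),\qquad W=\theta(Y),\qquad \tau^2=\mathbb E[W^2].$$

Let $g=s\circ\Phi^{-1}$ on $\Phi(\mathcal X)$ and $g=0$ elsewhere. We always assume that $0<\tau<\infty$ and $g\in L^2(\mathbb R)$.

The kernel $K$ belongs to $L^1(\mathbb R)\cap L^2(\mathbb R)$ and has integral one. With $K_h=h^{-1}K(\cdot/h)$, the estimators are

$$\hat g_h=\frac1n\sum_{i=1}^nW_iK_h(\cdot-U_i),\qquad \hat s_h=\hat g_h\circ\Phi. \tag{3}$$

A change of variables gives $\|\hat s_h-s\|_\phi\le\|\hat g_h-g\|$. We use the dyadic collection

$$\mathcal H_n=\{h_j=2^{-j}:1\le j\le J\},\qquad J=\lfloor\log_2n\rfloor .$$

**2.2. Risk for a fixed bandwidth.** Let $P$ denote the law of $(X,Y)$, and put $b(h)=\|g-K_h\star g\|$. The risk of an estimator $\tilde s$ and the oracle bound are

$$R_n(\tilde s,P)=\mathbb E\|\tilde s-s\|_\phi^2,\qquad \mathcal O_n(P)=\min_{h\in\mathcal H_n}\Big\{b^2(h)+\frac{\tau^2\|K\|^2}{nh}\Big\}.$$

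Since $\mathcal O_n(P)\ge2\tau^2\|K\|^2/n$, inequality (2) implies that $R_n/\mathcal O_n$ stays bounded.

**Remark 1.** Chagny (2015) integrates the bias over $\Phi(\mathcal X)$ only. Our $b(h)$ is at least as large, so our lower bounds apply to her version as well. We prove the upper bounds only for the whole-line version, for which convolutions commute. Her Nikol'skii assumption concerns the extension of $g$ by zero, and it gives the same rate for $b(h)$.

The difficulty of selecting $h$ is governed by the largest variance in a single direction,

$$\lambda(h)=\sup_{\|t\|\le1}\mathbb E\big[\langle WK_h(\cdot-U),t\rangle^2\big].$$

**Proposition 1.** *Let $h>0$.*

*(i) We have $\mathbb E\hat g_h=K_h\star g$ and $\mathbb E\|\hat g_h-g\|^2\le b^2(h)+\tau^2\|K\|^2/(nh)$.*

*(ii) If $f_X/\phi\le\rho$, then for every $y>0$,*

$$\lambda(h)\le\rho\|K\|_1^2\,y^2+h^{-1}\|K\|^2\,\mathbb E[W^2\mathbf 1_{|W|>y}].$$

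*(iii) If $(f_X/\phi)\,\mathbb E[W^2\mid X=\cdot\,]\le\rho$, then $\lambda(h)\le\rho\|K\|_1^2$.*

Part (i) is the whole-line form of Propositions 1 and 2 of Chagny (2015).

## 3. Adaptive estimation

**3.1. Choice of the bandwidth.** Let $n\ge1024$, so that $81J\le n$. For each $l\le J$, fix $k_l=80l+1$ disjoint blocks of $\lfloor n/k_l\rfloor$ observations. Let $\hat g_{l,q}$ be the estimator (3) with bandwidth $h_l$, computed from block $q$ alone. We replace the distance used in the Goldenshluger–Lepski rule by

$$N(j,l)=\sup_{\|t\|\le1}\ \operatorname*{med}_{1\le q\le k_l}\big\langle\hat g_{l,q}-K_{h_j}\star\hat g_{l,q},\,t\big\rangle .$$

Put $\kappa=1+\|K\|_1$. Given $\gamma\in[0,1]$ and a statistic $\hat v\ge0$, define

$$V(l)=72\,\kappa\,\|K\|\,\hat v\,\sqrt{l^\gamma2^l/n},\qquad A(j)=\max_{l\le J}\{N(j,l)-V(l)\}_+ .$$

The adaptive estimator is

$$\hat s=\hat s_{h_{\hat\jmath}},\qquad \hat\jmath=\text{the smallest minimizer of }A(j)+V(j)\text{ over }j\le J. \tag{4}$$

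Medians serve only to choose the bandwidth. The final estimator is the ordinary linear one, computed from the whole sample. We have not optimized the constants or the computation of $N$.

**3.2. Results.** The first bound is nonasymptotic.

**Theorem 2.** *Let $v\ge\tau$ be a real number and $j_0\ge1$ an integer such that*

$$l^{1-\gamma}\,2^{-l}\lambda(h_l)\le v^2\|K\|^2\quad\text{for all }l>j_0. \tag{5}$$

*Then, for a constant $C$ depending only on $\|K\|_1$,*

$$\mathbb E\big[\|\hat s-s\|_\phi^2\mathbf 1_{\hat v\ge v}\big]\le C\min_{j\le J}\Big\{b^2(h_j)+\big(v^2+\mathbb E\hat v^2\big)\frac{\|K\|^2j^\gamma}{nh_j}\Big\}+\frac{Cv^2\|K\|^2j_0^2\,2^{j_0}}{n}.$$

Consider the following two assumptions.

(A1) The ratio $f_X/\phi$ is bounded, and $\mathbb E[W^2\ln(e+|W|)]<\infty$.

(A2) The function $(f_X/\phi)\,\mathbb E[W^2\mid X=\cdot\,]$ is bounded.

**Corollary 1.** *Take $\gamma=0$ and $\hat v^2=4n^{-1}\sum_iW_i^2$. Under either (A1) or (A2),*

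$$R_n(\hat s,P)\le c_1\mathcal O_n(P)+\frac{c_2}{n},$$

*where $c_1$ depends only on $\|K\|_1$, and $c_2$ depends only on $K$ and the law of $(U,W)$.*

This rule involves no unknown quantity. When $\Phi=F_X$, the ratio in (A1) equals one, so (A1) is a pure moment condition. It does not require $s$ to be bounded.

Assumption (A2) holds in the four examples of Chagny (2015) when $s$ is bounded and $\tau<\infty$. Indeed, the function in (A2) equals $s^2+\mathbb E\varepsilon^2$ in additive regression, $s^2\,\mathbb E\varepsilon^4$ in multiplicative regression, and $s$ in the two censoring models. The lower bounds below therefore concern the general model (1), where the conditional variance may be unbounded.

## 4. The limits of adaptation

Let $\mathcal P$ be the set of laws under which $X$ is uniform on $(0,1)$ and $0<\mathbb E[Y^2]<\infty$. We take $\theta(y)=y$ and $\Phi(x)=x$, so that $s$ is the regression function. Regression with any known warping $\Phi=F_X$ reduces to this case.

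An estimator is now any measurable function of the sample with values in $L^2(0,1)$. In this section the kernel has exact order $r\ge1$, in the following sense. We write $K^*$ for its Fourier transform.

(K$_r$) There are $c,C>0$ such that $c\min(1,|x|^r)\le|1-K^*(x)|\le C\min(1,|x|^r)$ for all $x\in\mathbb R$.

Every symmetric nonnegative kernel with finite variance satisfies (K$_2$). The kernel with $K^*(x)=1-(1-e^{-x^2/2})^m$ satisfies (K$_{2m}$).

**4.1. The exact moment condition.**

**Theorem 3.** *Assume (K$_r$), and let $\psi:[0,\infty)\to[1,\infty)$ be measurable. The following are equivalent.*

*(i) Some sequence of estimators $(\tilde s_n)$ satisfies*

$$\limsup_{n\to\infty}\frac{R_n(\tilde s_n,P)}{\mathcal O_n(P)}<\infty$$

*for every $P\in\mathcal P$ with $\mathbb E[Y^2\psi(|Y|)]<\infty$.*

*(ii) $\liminf_{y\to\infty}\psi(y)/\ln y>0$.*

*If (ii) fails, then (i) already fails on a family of laws that all give $(X,|Y|)$ the same distribution and have a continuous regression function bounded by one.*

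No uniformity in $P$ is required in (i). Thus, below the threshold, (2) is impossible even if $c_1$ and $c_2$ may depend arbitrarily on $P$.

**4.2. The best constant in the oracle inequality.** Fix $M\ge2$. For $a\in[0,1]$, let

$$\mathcal P_a=\big\{P\in\mathcal P:\ \mathbb E[Y^2]=1,\ \mathbb E[Y^2\ln^a(e+|Y|)]\le M\big\},\qquad \Lambda_n=(\ln n)^{1-a}.$$

In $\mathcal P_0$, nothing is assumed beyond the value of the second moment. On $\mathcal P_a$ we use the rule (4) with

$$\gamma=1-a,\qquad \hat v^2=6M+2\|K\|_1^2/\|K\|^2. \tag{6}$$

For $\mathcal Q\subset\mathcal P$, define

$$\mathcal C_n(\mathcal Q)=\inf_{\tilde s}\sup_{P\in\mathcal Q}\frac{R_n(\tilde s,P)}{\mathcal O_n(P)} .$$

**Theorem 4.** *Assume (K$_r$). As $n\to\infty$,*

$$\mathcal C_n(\mathcal P_a)\asymp\Lambda_n^{2r/(2r+1)},\qquad\qquad \mathcal C_n(\mathcal P)\asymp n^{2r/(4r+1)}.$$

*The first order is attained by the rule (4) with (6). The second is attained by a nonrandom bandwidth of order $n^{-2r/(4r+1)}$.*

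So if the second moment is only known to be finite, no procedure improves on a fixed bandwidth by more than a constant factor in the worst case.

**4.3. Adaptive rates.** For $\beta>0$, let $m$ be the largest integer strictly less than $\beta$. The Nikol'skii class $\mathcal N_2(\beta,L)$ consists of the $g\in L^2(\mathbb R)$ whose weak derivative of order $m$ satisfies

$$\|g^{(m)}(\cdot+u)-g^{(m)}\|\le L|u|^{\beta-m}\quad\text{for all }u\in\mathbb R.$$

Let $\mathcal P_a(\beta,L)$ be the set of $P\in\mathcal P_a$ with $g\in\mathcal N_2(\beta,L)$.

**Theorem 5.** *Assume (K$_r$). Let $0<\beta<r$ and $L>0$.*

*(i) With a nonrandom bandwidth depending on $\beta$, the maximal risk over $\mathcal P_a(\beta,L)$ is $O(n^{-2\beta/(2\beta+1)})$.*

*(ii) With the rule (4) and (6), which does not use $\beta$ or $L$, it is $O\big((\Lambda_n/n)^{2\beta/(2\beta+1)}\big)$.*

*(iii) Suppose that, for some $\beta'>\beta$, $L'>0$ and $\epsilon>0$, the maximal risk of $\tilde s_n$ over $\mathcal P_a(\beta',L')$ is $O(n^{-2\beta/(2\beta+1)-\epsilon})$. Then*

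$$\liminf_{n\to\infty}\Big(\frac n{\Lambda_n}\Big)^{2\beta/(2\beta+1)}\sup_{P\in\mathcal P_a(\beta,L)}R_n(\tilde s_n,P)>0 .$$

In particular, for $a<1$, no estimator reaches the classical rates at two different smoothness indices.

## 5. Illustration

Take the Gaussian kernel, which is the one used in the simulations of Chagny (2015). Then $r=2$, and Table 1 summarizes Theorems 4 and 5.

| Class of laws | Order of the best constant | Adaptive rate, $\beta<2$ |
|---|---|---|
| $\mathcal P_1$ | $1$ | $n^{-2\beta/(2\beta+1)}$ |
| $\mathcal P_a$, $0<a<1$ | $(\ln n)^{4(1-a)/5}$ | $((\ln n)^{1-a}/n)^{2\beta/(2\beta+1)}$ |
| $\mathcal P_0$ (known second moment) | $(\ln n)^{4/5}$ | $(\ln n/n)^{2\beta/(2\beta+1)}$ |
| $\mathcal P$ (unknown second moment) | $n^{4/9}$ | not considered |

*Table 1. The cost of adaptation with the Gaussian kernel.*

We also check that a new rule was needed. In the setting of Section 4, the original rule selects a minimizer $h^\circ\in\mathcal H_n$ of $A^\circ(h)+V^\circ(h)$, where $V^\circ(h)=\kappa^\circ/(nh)$ for a constant $\kappa^\circ$, and

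$$A^\circ(h)=\max_{h'\in\mathcal H_n}\Big\{\big\|K_{h'}\star(\hat g_h\mathbf 1_{(0,1)})-\hat g_{h'}\big\|^2_{L^2(0,1)}-V^\circ(h')\Big\}_+ .$$

**Proposition 6.** *Let $K$ be Gaussian and $2<p<4$. Let $X$ be uniform on $(0,1)$, and let $Y$ be symmetric and independent of $X$, with $\mathbb P(|Y|>y)=y^{-p}$ for $y\ge1$. For every nonrandom $\kappa^\circ>0$, there is $c>0$ such that, for all large $n=2^J$,*

$$R_n(\hat s_{h^\circ},P)\ge c\,n^{1-p/2}.$$

Here $s=0$, so (2) would give a risk of order $1/n$. The rule of Corollary 1 does achieve this order.

## 6. Proofs

The letters $c,C$ denote positive constants that may change from line to line and never depend on $n$. For $1/n\le u\le1/2$, we write $h\approx u$ for the element of $\mathcal H_n$ lying in $[u,2u)$.

**6.1. Proof of Proposition 1.** Let $\|t\|\le1$ and $z(u)=\int K_h(x-u)t(x)\,dx$, so that $\langle WK_h(\cdot-U),t\rangle=Wz(U)$. The inequalities of Young and Cauchy–Schwarz give

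$$\|z\|\le\|K\|_1,\qquad \|z\|_\infty^2\le\|K\|^2/h .$$

By (1) and a change of variables, $\mathbb E[Wz(U)]=\langle g,z\rangle=\langle K_h\star g,t\rangle$. Moreover $\mathbb E\|WK_h(\cdot-U)\|^2=\tau^2\|K\|^2/h$. This proves (i).

Under the assumption of (ii), $\mathbb E[z^2(U)]\le\rho\|z\|^2$. The claim follows from

$$\mathbb E[W^2z^2(U)]\le y^2\,\mathbb E[z^2(U)]+\|z\|_\infty^2\,\mathbb E[W^2\mathbf 1_{|W|>y}].$$

For (iii), conditioning on $X$ gives $\mathbb E[W^2z^2(U)]\le\rho\|z\|^2$. □

**6.2. Proof of Theorem 2.** Write $\hat g_l=\hat g_{h_l}$, $g_l=K_{h_l}\star g$ and $b_l=b(h_l)$. Set

$$\sigma_l^2=\frac{v^2\|K\|^2l^\gamma2^l}{n},\qquad \mu^2=j_0\sigma_{j_0}^2,$$

$$Z_l=\sup_{\|t\|\le1}\operatorname*{med}_q\langle\hat g_{l,q}-g_l,t\rangle,\qquad G=\max_{l\le J}(Z_l-72\sigma_l)_+ .$$

By continuity, suprema over the unit ball may be taken over a countable dense subset. Let $\mathbb P_i$ and $\mathbb E_i$ denote conditioning on $(X_i,Y_i)$. We use two lemmas, proved below.

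**Lemma 7.** *Under (5), for every $i$ we have $\mathbb E_i[G^6]\le C\mu^6$ almost surely, with $C$ numerical.*

**Lemma 8.** *Let $B$ be an event such that $\mathbb P_i(B)\le\pi$ almost surely for every $i$. Then $\mathbb E[\|\hat g_l-g_l\|^2\mathbf 1_B]\le3\sqrt\pi\,\sigma_l^2$.*

Lemma 7 says that no single observation, however large, can mislead the rule. Lemma 8 uses this to control the selected linear estimator with only two moments.

*Step 1: comparison inequalities.* The operator $D_jt=t-K_{h_j}\star t$ and its adjoint have norm at most $\kappa$. The median of an odd number of reals commutes with translations and with multiplication by a real number. Hence

$$\big|N(j,l)-\|D_jg_l\|\big|\le\kappa Z_l. \tag{7}$$

Since $D_jg_l=K_{h_l}\star D_jg$ and $b_j=\|D_jg\|$,

$$\|D_jg_l\|\le\kappa b_j,\qquad b_j\le\|D_jg_l\|+\kappa b_l. \tag{8}$$

Fix $j\le J$ and work on the event $\{\hat v\ge v\}$. We have $V(l)=72\kappa(\hat v/v)\sigma_l$, so $\kappa Z_l\le V(l)+\kappa G$ for all $l$. By (7) and (8), $A(j)\le\kappa(b_j+G)$. The definition of $\hat\jmath$ then gives

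$$A(\hat\jmath)+V(\hat\jmath)\le\kappa(b_j+G)+V(j). \tag{9}$$

Dividing by $72\kappa\hat v/v$, we obtain

$$\sigma_{\hat\jmath}\le\sigma_j+b_j+G. \tag{10}$$

*Step 2: the bias.* By (8), (7) and (9),

$$b_{\hat\jmath}\le N(\hat\jmath,j)+\kappa Z_j+\kappa b_j\le A(\hat\jmath)+2V(j)+\kappa(b_j+G)\le2\kappa(b_j+G)+3V(j).$$

Lemma 7 implies $\mathbb E[G^2]\le C\mu^2$. Therefore

$$\mathbb E[b_{\hat\jmath}^2\mathbf 1_{\hat v\ge v}]\le C\big(b_j^2+\mathbb E[V^2(j)]+\mu^2\big). \tag{11}$$

*Step 3: the stochastic term.* Let $x=\max\{2(\sigma_j+b_j),\mu\}$. By (10),

$$\|\hat g_{\hat\jmath}-g_{\hat\jmath}\|^2\mathbf 1_{\hat v\ge v}\le\sum_{l:\,\sigma_l\le x}\|\hat g_l-g_l\|^2+\sum_{l:\,\sigma_l>x}\|\hat g_l-g_l\|^2\mathbf 1_{G>\sigma_l/2}.$$

We have $\mathbb E\|\hat g_l-g_l\|^2\le\sigma_l^2$ and $\sigma_{l+1}^2\ge2\sigma_l^2$. So the first sum has expectation at most $2x^2$.

By Lemma 7 and Markov's inequality, $\mathbb P_i(G>\sigma_l/2)\le C\mu^6/\sigma_l^6$. By Lemma 8, the second sum has expectation at most

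$$C\sum_{l:\,\sigma_l>x}\frac{\mu^3}{\sigma_l}\le\frac{C\mu^3}{x}\le C\mu^2 .$$

Combining these bounds with (11) and minimizing over $j$ proves the theorem. □

**6.3. Proof of Lemma 7.** Fix $l\le J$. Write $k=k_l$ and $\zeta_q=\hat g_{l,q}-g_l$. The $\zeta_q$ are independent and centered. Each block contains at least $n/(2k)\ge n/(162\,l)$ observations. Thus, for $\|t\|\le1$,

$$\mathbb E\|\zeta_q\|^2\le2k\sigma_l^2\le162\,l\sigma_l^2,\qquad \mathbb E\langle\zeta_q,t\rangle^2\le162\,l\lambda(h_l)/n. \tag{12}$$

*A moment bound for every $l$.* If $Z_l>y$, then at least $40l+1$ blocks satisfy $\|\zeta_q\|>y$. Choose $80l$ blocks that do not contain observation $i$. At least $40l$ of these satisfy the same inequality. A union bound and (12) give

$$\mathbb P_i(Z_l>y)\le2^{80l}\big(162\,l\sigma_l^2/y^2\big)^{40l}=\big(648\,l\sigma_l^2/y^2\big)^{40l}.$$

This probability is therefore at most $\min\{1,(648\,l\sigma_l^2/y^2)^{40}\}$. Integrating in $y$ yields

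$$\mathbb E_i[Z_l^{12}]\le C(l\sigma_l^2)^6. \tag{13}$$

*A deviation bound for $l>j_0$.* Put $y=72\sigma_l$ and $\chi(u)=\min\{1,(2u/y-1)_+\}$. Define

$$F=\sup_{\|t\|\le1}\frac1k\sum_{q=1}^k\chi(\langle\zeta_q,t\rangle).$$

If $Z_l>y$, then $F\ge1/2$. Condition (5) reads $l\lambda(h_l)/n\le\sigma_l^2$. So, by (12),

$$\mathbb E\chi(\langle\zeta_q,t\rangle)\le\mathbb P\big(\langle\zeta_q,t\rangle>y/2\big)\le\frac{648}{72^2}=\frac18 .$$

The function $\chi$ is $(2/y)$-Lipschitz and vanishes at zero. With independent random signs $\epsilon_q$, Lemma 11(a) and (12) give

$$\mathbb EF\le\frac18+\frac4y\,\mathbb E\Big\|\frac1k\sum_q\epsilon_q\zeta_q\Big\|\le\frac18+\frac{4\sqrt2}{72}\le\frac14 .$$

Changing one block changes $F$ by at most $1/k$. Hence $\mathbb E_iF\le1/4+1/k\le3/10$. The blocks remain independent given $(X_i,Y_i)$, so Lemma 11(b) yields

$$\mathbb P_i(Z_l>72\sigma_l)\le e^{-2k/25}\le e^{-6l}. \tag{14}$$

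*Conclusion.* By (13), (14) and the Cauchy–Schwarz inequality,

$$\mathbb E_i[G^6]\le C\sum_{l\le j_0}(l\sigma_l^2)^3+C\sum_{l>j_0}(l\sigma_l^2)^3e^{-3l}.$$

The terms of the first sum grow at least geometrically, so it is at most $C\mu^6$. Since $\sigma_l^2\le l2^l\sigma_1^2$ and $8<e^3$, the second sum is at most $C\sigma_1^6\le C\mu^6$. □

**6.4. Proof of Lemma 8.** We may assume $\pi\le1$. Let $\eta_i=W_iK_{h_l}(\cdot-U_i)-g_l$, so that $\mathbb E\|\eta_i\|^2\le n\sigma_l^2$. Then

$$n^2\|\hat g_l-g_l\|^2=\sum_i\|\eta_i\|^2+Q,\qquad Q=2\sum_{i<i'}\langle\eta_i,\eta_{i'}\rangle .$$

For the diagonal terms,

$$\mathbb E[\|\eta_i\|^2\mathbf 1_B]=\mathbb E[\|\eta_i\|^2\,\mathbb P_i(B)]\le\pi n\sigma_l^2 .$$

The variables $\langle\eta_i,\eta_{i'}\rangle$, $i<i'$, are orthogonal. By independence, each has second moment at most $(n\sigma_l^2)^2$. Thus $\mathbb E[Q^2]\le2n^4\sigma_l^4$, and $\mathbb E[|Q|\mathbf 1_B]\le\sqrt{2\pi}\,n^2\sigma_l^2$. We conclude with $\pi+\sqrt{2\pi}\le3\sqrt\pi$. □

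**6.5. Proof of Corollary 1.** Under (A1), Proposition 1(ii) with $y=2^{l/4}$ gives

$$l2^{-l}\lambda(h_l)\le\rho\|K\|_1^2\,l2^{-l/2}+\frac{4\|K\|^2}{\ln2}\,\mathbb E\big[W^2\ln|W|\,\mathbf 1_{|W|>2^{l/4}}\big]\xrightarrow[l\to\infty]{}0 .$$

Under (A2), the same limit follows from Proposition 1(iii). So (5) holds with $v=\tau$ and some $j_0$ independent of $n$. As $\mathbb E\hat v^2=4\tau^2$, Theorem 2 gives the required bound on the event $\{\hat v\ge\tau\}$.

On the complementary event, $n^{-1}\sum W_i^2<\tau^2/4$. There $\|\hat g_h\|\le\tau\|K\|\sqrt n$ for all $h\in\mathcal H_n$, so the loss is at most $2\|g\|^2+2n\tau^2\|K\|^2$. Choose $y_0$ with $\mathbb E\min(W^2,y_0)\ge\tau^2/2$. By Hoeffding's inequality, the event has probability at most $\exp\{-n\tau^4/(8y_0^2)\}$. Its contribution to the risk is therefore $O(1/n)$. □

**6.6. Preliminaries for Section 4.** Fix an infinitely differentiable $f_0$ with compact support in $(0,1)$ and $\|f_0\|=1$. The *bump of norm $\Delta$ on the interval $(x_0,x_0+w)$* is

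$$f=\Delta w^{-1/2}f_0\big((\cdot-x_0)/w\big).$$

It satisfies $\|f\|_\infty^2\le C\Delta^2/w$ and $\|f'\|^2\le C\Delta^2/w^2$.

**Lemma 9.** *Assume (K$_r$).*

*(a) For all $h,h'>0$, $b(h')\le C\max\{1,(h'/h)^r\}\,b(h)$.*

*(b) If $g$ is smooth with compact support, then $b(h)\le Ch\|g'\|$.*

*(c) If $g$ is a bump of norm $\Delta$ on an interval of length $w$, then $b(h)\le C\Delta(h/w)^r$.*

*(d) If $g\in\mathcal N_2(\beta,L)$ and $0<\beta<r$, then $b(h)\le CLh^\beta$.*

*Proof.* By Parseval's identity and (K$_r$),

$$b^2(h)\asymp\int\min(1,|hx|^{2r})\,|g^*(x)|^2dx .$$

This gives (a). Bounding the minimum by $|hx|^2$ gives (b), and bounding it by $|hx|^{2r}$ gives (c).

For (d), the definition of the class gives, for every $u$,

$$\int|x|^{2m}|e^{ixu}-1|^2|g^*(x)|^2dx\le CL^2|u|^{2\beta-2m}.$$

Taking $u=2^{-q}$ with $q\in\mathbb Z$ shows that the integral of $|g^*|^2$ over $\{2^q\le|x|\le2^{q+1}\}$ is at most $CL^22^{-2q\beta}$. Summing over $q$ proves (d). □

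Let $T$ be a positive function in $L^2(0,1)$, and let $|s|\le T$. Define $P_{T,s}\in\mathcal P$ by

$$\mathbb P\big(Y=\pm T(x)\mid X=x\big)=\frac12\Big(1\pm\frac{s(x)}{T(x)}\Big).$$

Its regression function is $s$. Since $|Y|=T(X)$, the law of $(X,|Y|)$ does not depend on $s$.

**Lemma 10.** *Suppose that $T=y$ and $s_0=0$ on an interval $I$. Let $f$ be a bump of norm $\Delta$ on $I$, with $|f|\le y$. Put $P_0=P_{T,s_0}$ and $P_1=P_{T,s_0+f}$. Then every estimator satisfies*

$$R_n(\tilde s,P_1)\ge\frac{\Delta^2}{8}\qquad\text{or}\qquad R_n(\tilde s,P_0)\ge\frac{\Delta^2}{16}\,e^{-n\Delta^2/y^2}.$$

*Proof.* The density $dP_1/dP_0=1+Yf(X)/y^2$ has second moment $1+\Delta^2/y^2$ under $P_0$. Let $B=\{\|\tilde s-s_0-f\|<\Delta/2\}$. If the first inequality fails, Markov's inequality gives $P_1^{\otimes n}(B)\ge1/2$. By Cauchy–Schwarz,

$$\tfrac14\le P_0^{\otimes n}(B)\,(1+\Delta^2/y^2)^n\le P_0^{\otimes n}(B)\,e^{n\Delta^2/y^2}.$$

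On $B$ we have $\|\tilde s-s_0\|\ge\Delta/2$, which gives the second inequality. □

**6.7. Proof of Theorem 3.** If (ii) holds, then $\ln(e+y)\le C\psi(y)$ for all $y\ge0$. So (A1) holds, and Corollary 1 gives (i).

Now suppose that (ii) fails.

*Step 1: the family.* Choose $y_k\to\infty$ with $\psi(y_k)\le4^{-k}\ln y_k$ for $k\ge1$. In particular $\ln y_k\ge4^k$. Set

$$w_k=\frac{2^k}{y_k^2\ln y_k}\le2^{-k}y_k^{-2},\qquad I_k=(2^{-k},2^{-k}+w_k).$$

These are disjoint subintervals of $(0,1)$. Let $T=y_k$ on $I_k$ and $T=1$ elsewhere. Then

$$\int_0^1T^2\psi(T)\le\psi(1)+\sum_k2^{-k}<\infty,\qquad \int_0^1T^2\le2 .$$

Let $f_k$ be the bump of norm $\Delta_k$ on $I_k$, where

$$n_k=\lceil y_k^5\rceil,\qquad \Delta_k^2=\frac{y_k^2\ln y_k}{4n_k}=\frac{2^k}{4n_kw_k}.$$

We have $\|f_k\|_\infty^2\le C(\ln y_k)^2/y_k\to0$. Choose $k_0$ such that $|f_k|\le1$ for $k\ge k_0$. For $S\subset\{k_0,k_0+1,\dots\}$, put

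$$s_S=\sum_{k\in S}f_k,\qquad P_S=P_{T,s_S}.$$

Each $s_S$ is continuous and bounded by one. Fix any sequence of estimators, and write $\Gamma_n(S)=R_n(\tilde s_n,P_S)/\mathcal O_n(P_S)$.

*Step 2: adding one bump.* Fix a finite set $S$, and let $k\to\infty$. Lemma 9(b) with $h\approx n_k^{-1/3}$ gives

$$\mathcal O_{n_k}(P_S)\le C_S\,y_k^{-10/3}.$$

Since $\Delta_k/w_k\to\infty$, we have $\|s_S'+f_k'\|\le C\Delta_k/w_k$ for large $k$. Also $2^{-k/3}w_k\ge1/(y_k^2\ln y_k)\ge1/n_k$. Lemma 9(b) with $h\approx2^{-k/3}w_k$ then gives

$$\mathcal O_{n_k}(P_{S\cup\{k\}})\le C2^{-2k/3}\Delta_k^2+\frac{C2^{k/3}}{n_kw_k}\le C2^{-2k/3}\Delta_k^2 .$$

By Lemma 10 with $n=n_k$, either the risk at $P_{S\cup\{k\}}$ is at least $\Delta_k^2/8$, or the risk at $P_S$ is at least $\Delta_k^2y_k^{-1/4}/16\ge y_k^{-13/4}/128$. Consequently,

$$\max\big\{\Gamma_{n_k}(S\cup\{k\}),\,\Gamma_{n_k}(S)\big\}\ge\min\big\{c\,2^{2k/3},\,c_S\,y_k^{1/12}\big\}\longrightarrow\infty. \tag{15}$$

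*Step 3: a single law.* Identify the sets $S$ with the points of the compact metric space $\{0,1\}^{\{k\ge k_0\}}$. The bumps have disjoint supports and their heights tend to zero, so $S\mapsto s_S$ is continuous for the sup-norm. Hence $\mathcal O_n(P_S)$ is continuous in $S$, and it is positive. Moreover,

$$R_n(\tilde s_n,P_S)=\mathbb E_{P_{T,0}}\Big[\|\tilde s_n-s_S\|^2\prod_{i=1}^n\Big(1+\frac{Y_is_S(X_i)}{T^2(X_i)}\Big)\Big]$$

is lower semicontinuous in $S$, by Fatou's lemma. For each integer $m$, the set

$$\mathcal U_m=\{S:\ \Gamma_n(S)>m\text{ for some }n\ge m\}$$

is therefore open. It is dense by (15), because finite sets are dense and $S\cup\{k\}\to S$ as $k\to\infty$. By Baire's theorem, some $S$ belongs to every $\mathcal U_m$. For this $S$, $\limsup_n\Gamma_n(S)=\infty$. □

**6.8. Proof of Theorem 4.**

6.8.1. *Upper bound on $\mathcal P_a$.* Proposition 1(ii) with $\rho=1$ and $y=2^{l/4}$ gives, for all $l\ge1$,

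$$l^a2^{-l}\lambda(h_l)\le\|K\|_1^2\,l2^{-l/2}+(4/\ln2)^aM\|K\|^2\le2\|K\|_1^2+6M\|K\|^2 .$$

So (5) holds with the values (6), $v=\hat v$ and $j_0=1$. By Theorem 2, uniformly on $\mathcal P_a$,

$$R_n(\hat s,P)\le C\min_{l\le J}\big\{b^2(h_l)+l^{1-a}2^l/n\big\}. \tag{16}$$

Let $h_j$ attain the minimum in $\mathcal O_n(P)$, and put

$$d=\Big\lfloor\frac{(1-a)\log_2j}{2r+1}\Big\rfloor\le j-1 .$$

Take $l=j-d$ in (16) and apply Lemma 9(a). This gives

$$R_n(\hat s,P)\le C\big\{2^{2rd}b^2(h_j)+j^{1-a}2^{-d}\,2^j/n\big\}\le C\,j^{2r(1-a)/(2r+1)}\,\mathcal O_n(P).$$

Since $j\le\log_2n$, the upper bound follows.

6.8.2. *Lower bound on $\mathcal P_a$.* We first give a construction that also serves for Theorem 5. Fix $\delta\in(0,1]$. Let $w=w_n$ satisfy $w\ln n\to0$ and $nw/\ln n\to\infty$. Put

$$\eta=\tfrac12(\ln n)^{-a},\qquad y^2=\frac\eta w,\qquad \Delta^2=\frac{\delta y^2\ln n}{n}=\frac{\delta\Lambda_n}{2nw}.$$

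Let $T=y$ on $(0,w)$, and $T^2=(1-\eta)/(1-w)$ elsewhere. Then $\int_0^1T^2=1$. For large $n$, we have $e+y\le n$, and $T\le1$ outside $(0,w)$. Thus

$$\int_0^1T^2\ln^a(e+T)\le\tfrac12+\ln(e+1)\le2\le M.$$

Let $f$ be the bump of norm $\Delta$ on $(0,w)$. Then $\|f\|_\infty^2/y^2\le C\ln n/(nw)\to0$. So $P_0=P_{T,0}$ and $P_1=P_{T,f}$ belong to $\mathcal P_a$ for large $n$, and Lemma 10 gives

$$R_n(\tilde s,P_1)\ge\Delta^2/8\qquad\text{or}\qquad R_n(\tilde s,P_0)\ge\Delta^2n^{-\delta}/16. \tag{17}$$

Now take $w=n^{-1/4}$ and $\delta=1/8$. Lemma 9(c) with $h\approx w\Lambda_n^{-1/(2r+1)}$ gives

$$\mathcal O_n(P_1)\le C\Delta^2\Lambda_n^{-2r/(2r+1)}.$$

Also $\mathcal O_n(P_0)=2\|K\|^2/n$. In the first case of (17), the ratio of risk to oracle bound is at least $c\Lambda_n^{2r/(2r+1)}$. In the second case it is at least $cn^{1/8}$, which is of larger order.

6.8.3. *Upper bound on $\mathcal P$.* Let $w=n^{-2r/(4r+1)}$, so that $(nw^2)^{2r}=1/w$. Take $h_0\approx w$, and let $h$ attain the minimum in $\mathcal O_n(P)$. Since $\mathcal O_n(P)\ge\tau^2\|K\|^2/n$, the variance term at $h_0$ is at most $\mathcal O_n(P)/w$.

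If $h\ge1/(nw)$, Lemma 9(a) gives

$$b^2(h_0)\le C(nw^2)^{2r}b^2(h)\le C\,\mathcal O_n(P)/w.$$

If $h<1/(nw)$, we use $\|g\|\le\tau$ to get

$$b^2(h_0)\le\kappa^2\tau^2\le Cnh\,\mathcal O_n(P)\le C\,\mathcal O_n(P)/w.$$

Proposition 1(i) now gives $R_n(\hat s_{h_0},P)\le C\,\mathcal O_n(P)/w$.

6.8.4. *Lower bound on $\mathcal P$.* Keep the same $w$, and let $f$ be the bump of norm one on $(0,w)$. Let $\xi$ be a Bernoulli variable with parameter $\alpha=1/(2nw)$, independent of $X$. Define two laws by

$$P_1:\ Y=f(X),\qquad\qquad P_0:\ Y=f(X)(1-\xi/\alpha).$$

Under $P_0$, we have $s=0$ and $\tau^2\le2nw$, so $\mathcal O_n(P_0)\le Cw$. Under $P_1$, we have $\tau=1$, and Lemma 9(c) with $h\approx1/(nw)$ gives

$$\mathcal O_n(P_1)\le C\{(nw^2)^{-2r}+w\}\le Cw.$$

Build both samples from the same $X_i$. They coincide unless some $i$ has $X_i<w$ and $\xi_i=1$, an event of probability at most $nw\alpha=1/2$. Every $t\in L^2$ satisfies $\|t\|^2+\|t-f\|^2\ge1/2$. Hence every estimator has

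$$R_n(\tilde s,P_0)+R_n(\tilde s,P_1)\ge\tfrac14,$$

and $\mathcal C_n(\mathcal P)\ge c/w$. □

**6.9. Proof of Theorem 5.** Part (i) follows from Proposition 1(i) and Lemma 9(d), with $h\approx n^{-1/(2\beta+1)}$.

Put $w=(\Lambda_n/n)^{1/(2\beta+1)}$. Part (ii) follows from (16) and Lemma 9(d), with $h_l\approx w$.

For (iii), use the construction of Section 6.8.2 with this $w$. Then $\Delta^2=\delta w^{2\beta}/2$. The function $f_0$ belongs to $\mathcal N_2(\beta,L_0)$ for some $L_0$. By scaling, $f$ belongs to $\mathcal N_2(\beta,L_0\Delta w^{-\beta})$.

Choose $\delta<\epsilon$ small enough that $L_0\sqrt\delta\le L$. Then $P_1\in\mathcal P_a(\beta,L)$. Also $P_0\in\mathcal P_a(\beta',L')$, because its regression function is zero. Since

$$\Delta^2n^{-\delta}\ge\tfrac\delta2\,n^{-2\beta/(2\beta+1)-\delta},$$

the assumption on $\tilde s_n$ excludes the second case of (17) for large $n$. Thus $R_n(\tilde s_n,P_1)\ge\delta w^{2\beta}/16$, which proves (iii). □

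**6.10. Proof of Proposition 6.** Write $\|\cdot\|_\circ$ for the norm of $L^2(0,1)$. For each $i$, decompose

$$\hat g_h=n^{-1}Y_iK_h(\cdot-X_i)+\hat g_h^{(i)}.$$

Since $s=0$, we have $\mathbb E\sum_{h\in\mathcal H_n}\|\hat g_h^{(i)}\|^2\le2\tau^2\|K\|^2$. For a constant $M_0\ge1$, let $B_i$ be the event on which

$$X_i\in(\tfrac13,\tfrac23),\qquad |Y_i|>M_0\sqrt n\ge\max_{i'\ne i}|Y_{i'}|,\qquad \max_{h\in\mathcal H_n}\|\hat g_h^{(i)}\|^2\le8\tau^2\|K\|^2 .$$

The $B_i$ are disjoint. The conditions on the observations other than $i$ hold with probability at least $3/4-n^{1-p/2}$. By independence, $\mathbb P(B_i)\ge(M_0\sqrt n)^{-p}/6$ for large $n$.

Work on $B_i$, and put $z=|Y_i|\,\|K\|/\sqrt n\ge M_0\|K\|$. Below, $C$ does not depend on $M_0$, and $n$ is large. The contribution of observation $i$ to $\hat g_h$ has norm $z/\sqrt{nh}$. For $h\le2/n$, its part outside $(0,1)$ has norm $o(1)z$, uniformly on $B_i$.

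For $h\ge4/n$, Young's inequality gives

$$\|K_{1/n}\star(\hat g_h\mathbf 1_{(0,1)})-\hat g_{1/n}\|_\circ\ge\|\hat g_{1/n}\|_\circ-\|\hat g_h\|\ge0.4z-C.$$

On the other hand, for $h'\ge1/n$, Parseval's identity gives

$$\|K_{h'}\star K_{1/n}-K_{h'}\|^2\le\|K_{1/n}\star K_{1/n}-K_{1/n}\|^2=n\|K\|^2\big(1+2^{-1/2}-2\sqrt{2/3}\big)\le0.08\,n\|K\|^2 .$$

Hence, for all $h'\in\mathcal H_n$,

$$\|K_{h'}\star(\hat g_{1/n}\mathbf 1_{(0,1)})-\hat g_{h'}\|_\circ\le0.3z+C.$$

It follows that

$$A^\circ(1/n)+V^\circ(1/n)\le(0.3z+C)^2+\kappa^\circ,\qquad A^\circ(h)\ge(0.4z-C)_+^2-\kappa^\circ\quad\text{for }h\ge4/n .$$

If $M_0$ is large enough, these inequalities force $h^\circ\le2/n$, and then $\|\hat g_{h^\circ}\|_\circ\ge z/2-C\ge1$. Therefore

$$R_n(\hat s_{h^\circ},P)\ge\sum_i\mathbb P(B_i)\ge c\,n^{1-p/2}.\qquad\square$$

**6.11. Useful tools.** The following standard facts can be found in Boucheron et al. (2013, Chapters 6 and 11). Part (a) combines symmetrization and contraction. Part (b) is the bounded differences inequality.

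**Lemma 11.** *Let $\zeta_1,\dots,\zeta_k$ be independent integrable random elements of a separable Hilbert space.*

*(a) Let $\chi$ be bounded and $L$-Lipschitz, with $\chi(0)=0$. Let $\epsilon_1,\dots,\epsilon_k$ be independent uniform signs, independent of the $\zeta_q$. Then*

$$\mathbb E\sup_{\|t\|\le1}\sum_q\big\{\chi(\langle\zeta_q,t\rangle)-\mathbb E\chi(\langle\zeta_q,t\rangle)\big\}\le2L\,\mathbb E\Big\|\sum_q\epsilon_q\zeta_q\Big\|.$$

*(b) If $F=F(\zeta_1,\dots,\zeta_k)$ changes by at most $1/k$ when one argument is changed, then $\mathbb P(F\ge\mathbb EF+u)\le e^{-2ku^2}$ for all $u>0$.*

## References

R. R. Bahadur and L. J. Savage. The nonexistence of certain statistical procedures in nonparametric problems. *Ann. Math. Statist.*, 27:1115–1122, 1956.

Y. Baraud and G. Maillard. Estimating a regression function under possible heteroscedastic and heavy-tailed errors. Application to shape-restricted regression. arXiv:2506.00852, 2025.

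S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

L. D. Brown and M. G. Low. A constrained risk inequality with applications to nonparametric functional estimation. *Ann. Statist.*, 24:2524–2535, 1996.

E. Caron Parte, J. Dedecker, and B. Michel. Choosing the penalty in nonparametric regression: short and long-range dependence. arXiv:2609.29231, 2026.

G. Chagny. Adaptive warped kernel estimators. *Scand. J. Stat.*, 42:336–360, 2015. Statements are cited from the preprint version with two appendices.

G. Chagny, T. Laloë, and R. Servien. Multivariate adaptive warped kernel estimation. *Electron. J. Stat.*, 13:1759–1789, 2019.

F. Comte and N. Marie. On a Nadaraya–Watson estimator with two bandwidths. *Electron. J. Stat.*, 15:2566–2607, 2021.

A. Goldenshluger and O. Lepski. Bandwidth selection in kernel density estimation: oracle inequalities and adaptive minimax optimality. *Ann. Statist.*, 39:1608–1632, 2011.

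A. K. Kuchibhotla and R. K. Patra. On least squares estimation under heteroscedastic and heavy-tailed errors. *Ann. Statist.*, 50:277–302, 2022.

O. V. Lepski. On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.*, 35:454–466, 1990.

M. Lerasle and R. I. Oliveira. Robust empirical mean estimators. arXiv:1112.3914, 2011.

G. Lugosi and S. Mendelson. Near-optimal mean estimators with respect to general norms. *Probab. Theory Related Fields*, 175:957–973, 2019.

J. Mourtada, T. Vaškevičius, and N. Zhivotovskiy. Distribution-free robust linear regression. *Math. Stat. Learn.*, 4:253–292, 2021.

T. D. Nguyen, T. M. Pham Ngoc, and V. Rivoirard. Adaptive warped kernel estimation for nonparametric regression with circular responses. *Electron. J. Stat.*, 17:4011–4048, 2023.

W. Stute. Asymptotic normality of nearest neighbor regression function estimates. *Ann. Statist.*, 12:917–926, 1984.

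A. B. Tsybakov. On the best rate of adaptive estimation in some inverse problems. *C. R. Acad. Sci. Paris Sér. I Math.*, 330:835–840, 2000.

S.-S. Yang. Linear functions of concomitants of order statistics with application to nonparametric estimation of a regression function. *J. Amer. Statist. Assoc.*, 76:658–662, 1981.
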